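# Minimax Estimation and Empirical Likelihood based Inference for Measurement Error Data without Replicates under a Smoothness Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the partially linear measurement error model when the error covariance is unknown and there are no replicates. The coefficients can still be estimated if the baseline function is smoother than the conditional means of the covariates. We assume a fixed number of covariates, a scalar baseline variable with density bounded above and below, sub-Gaussian errors, and a baseline of smoothness at least one. We find the minimax rate under general bounds on the wavelet coefficients, subject to a tail condition that holds whenever the covariate means have smoothness above $1/2$. If the baseline has smoothness $\alpha$ and the covariate means have exact smoothness $\gamma\in(0,\alpha)$, the rate is $n^{-(\alpha-\gamma)/(2\alpha)}$ for $\alpha-\gamma\ge1/2$ and $n^{-2(\alpha-\gamma)/(2\alpha+2\gamma+1)}$ otherwise. With two or more covariates, this rate is also the threshold for consistent variable selection. Ignorance of $\alpha$ and $\gamma$ costs a power of $\log\log n$, which we determine exactly. With undersmoothing and nondegenerate errors, an empirical likelihood statistic has a chi-squared limit whether or not the coefficients are identified.

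**Key Words and Phrases:** Adaptive estimation; Empirical likelihood; Minimax rate; Partially linear model; Variable selection; Weak instruments

**Short title:** Measurement Error Data without Replicates

## 1 Introduction

Corrections for measurement error usually rest on outside information. Consider the model

$$
Y=\nu(Z)+X^T\beta+\varepsilon,\qquad W=X+U,\tag{1}
$$

where only $(Y,W,Z)$ is observed, $X\in\mathbb R^d$, $Z\in[0,1]$, and $U$ has covariance $\Sigma_{uu}$. Liang, Härdle and Carroll (1999) estimated $\beta$ by removing the conditional means given $Z$ and correcting least squares by $\Sigma_{uu}$. Liang and Li (n.d.) built variable selection and empirical likelihood procedures on the same partial residuals. Both papers need $\Sigma_{uu}$ to be known or estimated from replicates.

A small example shows why, and also what partial residuals leave unused. Write $m(z)=E(W|Z=z)$ and $m_y(z)=E(Y|Z=z)$. Let $d=1$, and let $X-m(Z)$, $U$ and $\varepsilon$ be normal and independent of each other and of $Z$. The law of the partial residuals is then described by three second moments, which cannot determine a nonzero $\beta$ and three unknown variances. The discarded means, however, satisfy

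$$
m_y=\nu+m^T\beta.\tag{2}
$$

If $m$ has a kink and $\nu$ does not, $\beta$ is the ratio of the kinks in $m_y$ and $m$. Suppose now that we know only that $\nu$ is smoother than $m$. The roughness of $m$ may be spread over the whole interval and be too faint to estimate. How well can this information replace replicates? This paper answers that question.

Identification without outside information has been obtained from non-normality (Reiersøl, 1950), nonlinearity (Schennach and Hu, 2013), and heteroscedasticity or higher moments (Lewbel, 2012; Ben-Moshe, D'Haultfœuille and Lewbel, 2017). None of these sources is present in the example. The idea of exploiting a difference in smoothness is not new. It underlies regression kink designs (Card et al., 2015), where the singularity has a known location, and work on spatial confounding (Paciorek, 2010; Guan et al., 2023). The closest work is that of Datta and Stein (2025). They characterize when the slope between confounded Gaussian random fields can be estimated consistently, and they allow for measurement noise.

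We treat nonrandom functions and go from consistency to optimal rates. For fixed $d$, and under the conditions of Section 2 and the Appendix, we obtain the minimax rate, the threshold for variable selection, and the exact cost of adaptation. To our knowledge these have not been determined before. The rate combines a modulus of continuity of the kind studied by Donoho (1994) with the cost of many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022).

Section 2 develops estimation and variable selection, and Section 3 gives empirical likelihood regions. Section 4 contains examples and Section 5 a discussion. The conditions and proofs are collected in the Appendix.

## 2 Estimation and variable selection

### 2.1 Identification

**Proposition 1** *Suppose that $E(\varepsilon|Z)=0$, $E(U|Z)=0$, and $\nu$ is known to lie in a linear space $\mathcal N$. If $u^Tm\notin\mathcal N$ for every $u\ne0$, then $\beta$ is identified. This condition is also necessary when $\beta\neq0$ and $X-m(Z)$, $U$, $\varepsilon$ are nondegenerate normal variables, independent of each other and of $Z$.*

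To measure the gap in smoothness, fix an orthonormal wavelet basis on $[0,1]$ (Cohen, Daubechies and Vial, 1993), with approximation spaces $V_j$ of dimension $2^j$, $j\ge j_0$. Let $\nu_j\in\mathbb R^{2^j}$ and $M_j\in\mathbb R^{2^j\times d}$ hold the level-$j$ wavelet coefficients of $\nu$ and $m$.

Fix $C_0\ge3$, $\kappa>0$, and sequences with $0<a_j\le C_02^{-j}$ and $0\le3e_j\le C_02^{-j\kappa}$, the $e_j$ not all zero. Let $\mathcal P(a,e,\kappa)$ be the class of models (1) that satisfy Conditions (a)–(c) of the Appendix and

$$
\|\nu_j\|\le a_j,\qquad e_j\le\sigma_{\min}(M_j)\le\sigma_{\max}(M_j)\le C_02^{-j\kappa}\qquad(j\ge j_0).\tag{3}
$$

Here $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values. Thus $a_j$ limits the roughness of $\nu$, while $e_j$ guarantees roughness in every linear combination of the covariate means. The errors may be heteroscedastic, and $\Sigma_{uu}$ need not be diagonal.

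The leading case, denoted by $\mathcal P(\alpha,\gamma)$, is

$$
a_j=L2^{-j\alpha},\qquad e_j=l2^{-j\gamma},\qquad\kappa=\gamma,\qquad\alpha\ge1,\quad0<\gamma<\alpha,
$$

with fixed $L,l>0$. For sufficiently regular wavelets, this puts $\nu$ in a ball of the Besov space $B^\alpha_{2,\infty}$, a space that contains the Hölder functions of order $\alpha$. The requirement on $m$ is an $L_2$ version of self-similarity (Giné and Nickl, 2010).

### 2.2 A split-sample estimator

Define

$$
\rho_j=\frac{ne_j^2}{ne_j^2+2^j},\qquad I_n(\delta)=n\sum_{j\ge j_0}\rho_j(\delta e_j-a_j)_+^2,\tag{4}
$$

and let $\delta_n$ solve $I_n(\delta_n)=1$. When $\beta$ moves by $\delta$, the baseline can absorb at most $a_j$ of the resulting change at level $j$. The factor $\rho_j$ discounts the remainder because $m$ is unknown. Note that

$$
I_n(c\delta)\le c^2I_n(\delta)\qquad(0<c\le1).\tag{5}
$$

Also, $\delta_n\to0$ if and only if $\sup_je_j/a_j=\infty$. When this supremum is finite, the construction in Lemma 3 gives two models in the class with different $\beta$ and the same distribution.

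Split the sample into halves of size $N=n/2$, dropping an observation if necessary. Let $\bar J=2^{\bar j}$ be the largest power of two not exceeding $n/\log^2n$. Fit $W$ by least squares on $V_{\bar j}$ in the first half, and fit $W$ and $Y$ on $V_{\bar j}$ in the second. Denote the level-$j$ coefficients of these three fits by $A_j$, $B_j$ and $h_j$. Set

$$
\hat\beta=\Big(\sum_{j_0\le j<\bar j}w_jA_j^TB_j\Big)^{-1}\sum_{j_0\le j<\bar j}w_jA_j^Th_j,\qquad w_j=\rho_j\Big(1-\frac{a_j}{\delta_ne_j}\Big)_+ .\tag{6}
$$

We take $w_j=0$ if $e_j=0$, and $\hat\beta=0$ if a required inverse does not exist. This is a split-sample instrumental variable estimator (Angrist and Krueger, 1995), whose instruments are the fine-scale details of $m$.

For variable selection, let $\hat\beta^\lambda$ minimize $\frac12\|b-\hat\beta\|^2+\sum_kp_\lambda(|b_k|)$, where $p_\lambda$ is the SCAD penalty of Fan and Li (2001). It deletes the $k$th covariate exactly when $|\hat\beta_k|\le\lambda$.

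### 2.3 Sampling properties

Put $\tau_n=\bar J^{-\kappa}$. We use the tail condition

$$
\sqrt n\,\delta_n\tau_n\to0,\tag{7}
$$

which holds automatically if $\kappa>1/2$. Let $\beta_{\min}$ be the smallest absolute value of a nonzero coefficient.

**Theorem 1** *Suppose that $\sup_je_j/a_j=\infty$ and (7) holds. There is a constant $c>0$ for which the following statements hold.*

*(A)* (**Convergence rate**) *$\|\hat\beta-\beta\|=O_p(\delta_n)$ uniformly over $\mathcal P(a,e,\kappa)$.*

*(B)* (**Optimality**) *With the infimum taken over all estimators,*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\mathcal P(a,e,\kappa)}P(\|\check\beta-\beta\|\ge c\delta_n)\ge0.4 .
$$

*(C)* (**Selection**) *If $\lambda/\delta_n\to\infty$, then $\hat\beta^\lambda$ has the support of $\beta$ with probability tending to one, uniformly over the models in the class with $\beta_{\min}\ge2\lambda$. If $d\ge2$, no procedure has this property over the models with $\beta_{\min}\ge c\delta_n$.*

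*The lower bounds hold even if $Z$ is known to be uniform and the errors are normal and homoscedastic.*

For $t\ge1$, define

$$
r_n(t)=\max\Big\{\Big(\frac tn\Big)^{\frac{\alpha-\gamma}{2\alpha}},\ \Big(\frac t{n^2}\Big)^{\frac{\alpha-\gamma}{2\alpha+2\gamma+1}}\Big\}.\tag{8}
$$

**Corollary 1** *For $\mathcal P(\alpha,\gamma)$, condition (7) holds and $\delta_n\asymp r_n(1)$. The minimax rate is therefore $n^{-(\alpha-\gamma)/(2\alpha)}$ if $\alpha-\gamma\ge1/2$, and $n^{-2(\alpha-\gamma)/(2\alpha+2\gamma+1)}$ if $\alpha-\gamma<1/2$.*

When $\alpha-\gamma<1/2$, the levels that carry information about $\beta$ have $\rho_j\to0$. The coefficients of $m$ at those levels are, on average, much smaller than their estimation errors. They are still useful collectively, at the price of the slower rate.

### 2.4 Choice of the resolution level

The weights in (6) depend on the class. To remove this dependence we intersect confidence sets, following Lepski (1990) and Goldenshluger and Nemirovski (1997). Let $t_n=\log\log n$, and for $j_0\le j<\bar j$ put

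$$
s_j^2=\frac{\|A_j\|_F^2}{n}+\frac{2^j}{n^2},\qquad\mathcal C_j=\{b:\|A_j^T(h_j-B_jb)\|\le K\sqrt{t_n}\,s_j\}.
$$

Take the smallest $j$ for which $\bigcap_{j\le k<\bar j}\mathcal C_k$ is nonempty, and let $\tilde\beta$ be the point of least norm in this intersection. If there is no such $j$, set $\tilde\beta=0$.

**Theorem 2** *Let $K$ be a sufficiently large constant, depending only on $C_0$, $d$ and the basis.*

*(A)* (**Adaptation**) *$\|\tilde\beta-\beta\|=O_p\{r_n(t_n)\}$ uniformly over $\mathcal P(\alpha,\gamma)$, and uniformly over $(\alpha,\gamma)$ in compact subsets of $\{\alpha\ge1,\ 0<\gamma<\alpha\}$.*

*(B)* (**Optimality**) *Fix $\gamma>0$ and $\alpha_2>\alpha_1\ge1$ with $\alpha_1>\gamma$. For some $c>0$,*

$$
\liminf_{n\to\infty}\ \inf_{\check\beta}\ \sup_{\alpha_1\le\alpha\le\alpha_2}\ \sup_{\mathcal P(\alpha,\gamma)}P\{\|\check\beta-\beta\|\ge c\,r_n(t_n)\}\ge0.8 .
$$

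The iterated logarithm is thus unavoidable, as it is in adaptive testing (Spokoiny, 1996).

## 3 Empirical-likelihood-based inference

We now work at a single level $j=j_n<\bar j$. Since $h_j$ is linear in the responses, $A_j^Th_j=\sum_i\omega_iY_i$, with the sum running over the second half. The vectors $\omega_i\in\mathbb R^d$ depend only on the first half and on the $Z_i$.

Let $\hat m_y$ and $\hat m$ be the least squares fits of $Y$ and $W$ on $V_j$ in the second half. Define

$$
g_i(b)=\omega_i\big[Y_i-\hat m_y(Z_i)-\{W_i-\hat m(Z_i)\}^Tb\big],
$$

$$
\mathcal R_n(b)=\max\Big\{\prod_iNp_i\ \Big|\ \sum_ip_ig_i(b)=0,\ p_i\ge0,\ \sum_ip_i=1\Big\},
$$

with $\mathcal R_n(b)=0$ if the constraints are infeasible. Compared with the estimating function of Liang and Li, $\omega_i$ replaces the leading partial residual, and the correction $\Sigma_{uu}b$ disappears. Write

$$
\psi_n(J)=J^\gamma n^{-1/2}+J^{2\gamma+1/2}n^{-1}.
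$$

**Theorem 3** *Assume Conditions (a)–(d) and $\|\nu_k\|\le a_k\le C_02^{-k}$ for all $k\ge j_0$. Let $j\to\infty$ with $\sqrt n\,a_j\to0$.*

*(A)* (**Coverage**) *Whatever the function $m$, $-2\log\mathcal R_n(\beta)$ converges in distribution to $\chi^2_d$.*

*(B)* (**Size**) *Suppose also that the model lies in $\mathcal P(\alpha,\gamma)$ with $\gamma>1/2$, and that $\psi_n(2^j)\to0$. For each fixed $x>0$, the region $\{b:-2\log\mathcal R_n(b)\le x\}$ lies within distance $O_p\{\psi_n(2^j)\}$ of $\beta$.*

Part (A) does not require $\beta$ to be identified. If $\alpha-\gamma\ge1/2$ in part (B), we may let $2^jn^{-1/(2\alpha)}$ diverge arbitrarily slowly. The size of the region then exceeds the minimax rate by at most an arbitrarily slowly growing factor.

## 4 Examples

**Example 1.** Corollary 1 gives the following rates.

| $(\alpha,\gamma)$ | $(2,\frac12)$ | $(2,1)$ | $(2,\frac32)$ | $(2,\frac74)$ | $(4,3)$ |
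|---|---|---|---|---|---|
| Minimax rate | $n^{-3/8}$ | $n^{-1/4}$ | $n^{-1/8}$ | $n^{-1/17}$ | $n^{-1/8}$ |

In the last column, for sufficiently regular wavelets, both $m$ and $m_y$ are twice continuously differentiable, as Liang and Li assume. No visible kink is needed.

**Example 2.** Let $a_j=4^{-j}$, $e_j=j4^{-j}$ and $\kappa=1$, so that the gap is only logarithmic. Only levels $j>1/\delta$ contribute to $I_n(\delta)$, and their sum is below one if $1/\delta$ is a large multiple of $\log n$. The single level $j=\lceil2/\delta\rceil$ contributes more than one if $1/\delta$ is a small multiple of $\log n$. Hence the minimax rate is $1/\log n$.

## 5 Discussion

A gap in smoothness can take the place of replicates, and (4) measures how much information it supplies. The gap is a substantive assumption. If $\nu$ contains a multiple of the rough part of $m$, that multiple will be attributed to $\beta$.

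The lower bounds are worst-case statements. Under non-normality or heteroscedasticity, the methods cited in Section 1 may converge faster. Our rate results keep $d$ fixed and impose (3) on all covariates, including any that are measured exactly. We have not treated baselines of smoothness below one, and we have not studied finite-sample performance.

## Appendix

Put $\eta=W-m(Z)$ and $\zeta=\varepsilon-U^T\beta$, so that $Y-W^T\beta=\nu(Z)+\zeta$. We use the following conditions.

(a) The observations are independent and identically distributed. The density of $Z$ on $[0,1]$ lies between $1/C_0$ and $C_0$, and $\nu$ and $m$ are square integrable.

(b) $E(\varepsilon|Z)=0$ and $E(U|Z)=0$. Moreover $E(e^{t\zeta}|Z)\le e^{C_0t^2/2}$ for all real $t$, and the same bound holds for each coordinate of $\eta$.

(c) The sum of squares of the basis functions of $V_j$ is at most $C2^j$ everywhere. The level $j_0$ is large enough that, for independent $2^j\times d$ standard normal matrices $G_j$, with probability at least $0.99$ all singular values of $2^{-j/2}G_j$ lie in $[3/4,5/4]$ for all $j\ge j_0$.

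(d) $\operatorname{var}(\zeta|Z)\ge1/C_0$, and $W$ has a conditional density given $Z$.

Condition (c) concerns only the basis. Its first part holds for the wavelets of Section 2.1. Its second part holds for some $j_0$ depending on $d$, by concentration of the extreme singular values of Gaussian matrices. Condition (d) is used only in Theorem 3.

Below, $c$ and $C$ are positive constants that may change from line to line, and $\|\cdot\|$ is the operator norm for matrices. The "design" means $Z_1,\dots,Z_n$. Stochastic orders are uniform over the class under discussion.

**Lemma 1** *Let $X-m(Z)$, $U$ and $\varepsilon$ be independent centered normal variables, independent of $Z$, with positive definite covariances $\Sigma_x$, $\Sigma_{uu}$ and $\sigma^2$. If $\beta\ne0$ and $b$ is close enough to $\beta$, there is a model of the same type with coefficient $b$ in which $\{W-m(Z),Y-m_y(Z)\}$ has the same law.*

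*Proof.* Put $q=\Sigma_x(\beta-b)$ and

$$
H=\frac{qb^T+bq^T}{\|b\|^2}-\frac{(q^Tb)\,bb^T}{\|b\|^4}.
$$

Then $H$ is symmetric, $Hb=q$, and $\|H\|\le3\|q\|/\|b\|$. Use the covariances $\Sigma_x+H$, $\Sigma_{uu}-H$ and $\sigma^2+(\beta-b)^T\Sigma_x\beta$. These are positive definite for $b$ near $\beta$. They reproduce the three second moments $\Sigma_x+\Sigma_{uu}$, $\Sigma_x\beta$ and $\beta^T\Sigma_x\beta+\sigma^2$. ∎

Let $\phi(z)$ be the vector of basis functions of $V_{\bar j}$, and let $\hat G=N^{-1}\sum_i\phi(Z_i)\phi(Z_i)^T$ in either half. Let $A,B,h$ be the full arrays of fitted coefficients. Let $M$ and $\boldsymbol\nu$ be the corresponding true coefficients of $m$ and $\nu$.

**Lemma 2** *On a design event of probability tending to one, both matrices $\hat G$ have eigenvalues in $[1/(2C_0),2C_0]$, and*

$$
A=M+\Delta_A+\xi_A,\qquad B=M+\Delta_B+\xi_B,\qquad h-B\beta=\boldsymbol\nu+\Delta_\nu+\xi_\zeta .
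$$

*The $\Delta$'s depend only on the design, with $\|\Delta_A\|+\|\Delta_B\|=O_p(\tau_n)$ and $\|\Delta_\nu\|=o_p(n^{-1/2})$. Given the design, $\xi_A$ is independent of $(\xi_B,\xi_\zeta)$. For each column $\xi$ of these three arrays and each fixed $u$, the variable $u^T\xi$ is conditionally centered and sub-Gaussian with variance proxy $C\|u\|^2/n$. Consequently, for diagonal $\Lambda$, a column $\xi$ of $\xi_A$, and a column $\xi'$ of $\xi_B$ or $\xi_\zeta$,*

$$
E\{(\xi^T\Lambda\xi')^2\mid\text{design}\}\le C\operatorname{tr}(\Lambda^2)/n^2.\tag{A.1}
$$

*Proof.* The summands of $\hat G$ have norm at most $C\bar J$, and their mean has eigenvalues in $[1/C_0,C_0]$. By the matrix Chernoff inequality (Tropp, 2012), the eigenvalue claim fails with probability at most $C\bar J\exp(-cn/\bar J)\to0$.

Least squares reproduces $V_{\bar j}$. Each column of a $\Delta$ is therefore the fitted coefficient vector of an approximation error $f$. Its squared norm is at most $2C_0N^{-1}\sum_if(Z_i)^2$, whose mean is at most $C\int f^2$. By (3), this integral is $O(\tau_n^2)$ for $m$ and $O(\bar J^{-2})$ for $\nu$.

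Finally, $u^T\xi$ is a weighted sum of conditionally independent errors, and the squared weights add to $u^T\hat G^{-1}u/N$. This gives the sub-Gaussian bound and a conditional covariance at most $CI/n$. Independence of the halves gives (A.1). ∎

We work on this design event from now on. We also record a consequence for a single level. In $\mathcal P(\alpha,\gamma)$, let $J=2^j$ satisfy $J/\bar J\to0$ and $\psi_n(J)\to0$. Then $\tau_n=o(J^{-\gamma})$, and Lemma 2 gives

$$
A_j^TB_j=M_j^TM_j+o_p(J^{-2\gamma})+O_p(J^{-\gamma}n^{-1/2}+J^{1/2}n^{-1})
$$

and $\|A_j\|_F^2=O_p(J^{-2\gamma}+J/n)$. Hence

$$
P\{\sigma_{\min}(A_j^TB_j)\ge cJ^{-2\gamma}\}\to1,\qquad s_j=O_p\{J^{-2\gamma}\psi_n(J)\}.\tag{A.2}
$$

**Lemma 3** *Let $0<\delta\le1/4$, and let $u_k$ be the $k$th coordinate vector. There are two priors on models with uniform $Z$ and homoscedastic normal errors, one with $\beta=u_d$ and one with $\beta=u_d+\delta u_1$. Each gives probability at least $0.99$ to $\mathcal P(a,e,\kappa)$. The marginal laws $P_0$ and $P_\delta$ of the sample satisfy*

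$$
\operatorname{KL}(P_\delta\|P_0)\le C\{I_n(3\delta)+n\delta^2\tau_n^2\}.
$$

*The first prior does not depend on $a$ or $\delta$.*

*Proof. Construction.* Let $m^0$ have zero scaling coefficients and level-$j$ coefficients $M_j^0=2e_j2^{-j/2}G_j$. Write $m^0_{1,j}$ for the level-$j$ part of its first coordinate.

For the first prior, take $m=m^0$, $\nu=0$, $\beta=u_d$, $\Sigma_x=\Sigma_{uu}=I$ and $\sigma^2=1$.

For the second, put $\chi=1$ if $d=1$ and $\chi=0$ otherwise, and define

$$
\theta_j=\frac{\{\delta-a_j/(3e_j)\}_+}{1+\chi\delta/2},\qquad g=\sum_j\theta_jm^0_{1,j},
$$

with $\theta_j=0$ if $e_j=0$. Take

$$
m=m^0-\tfrac12u_d\,g,\qquad\nu=g-\delta m_1,\qquad\beta=u_d+\delta u_1 .
$$

Choose the error covariances as in Lemma 1, so that the partial residuals have the same law under both priors. This is possible because $\|H\|\le3\delta<1$ and the new variance of $\varepsilon$ is at least $1-\delta$. The variances of $\zeta$ and of the coordinates of $\eta$ are at most $3$, so Condition (b) holds.

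On the event in Condition (c), the singular values of $M_j^0$ lie in $[1.5e_j,2.5e_j]$. Those of $M_j=M_j^0(I-\frac12\theta_ju_1u_d^T)$ then lie in $[e_j,3e_j]$. The level-$j$ part of $\nu$ equals $-\min\{\delta,a_j/(3e_j)\}\,m^0_{1,j}$, whose norm is at most $a_j$. Thus (3) holds.

*Change of variables.* Put $R=Y-W_d$ and $W'=W+\frac12u_dR$. Under the second prior,

$$
W'=m^0(Z)+\eta',\qquad R=g(Z)+\zeta',
$$

where $\eta'\sim N(0,2I-\frac12u_du_d^T)$ and $\zeta'\sim N(0,2)$ are independent. Under the first prior the same holds with $g=0$.

Call level $j$ *weak* if $j<\bar j$ and $ne_j^2<2^j$, and *strong* otherwise. Split $g=g_s+g_w$ accordingly. Revealing the strong levels of $m^0$ can only increase the divergence. The design, these levels and the $W_i'$ have the same joint law under both priors, so we condition on them.

The vector of the $R_i$ is then $N(0,2I)$ under the first prior and $N(\mathbf g_s+\mu,\,2I+S)$ under the second. Here $\mathbf g_s$ and $\mathbf g_w$ are the vectors of values at the design points, and $\mu$ and $S$ are the conditional mean and covariance of $\mathbf g_w$. Since $x-\log(1+x)\le x^2/2$ for $x\ge0$,

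$$
\operatorname{KL}(P_\delta\|P_0)\le C\,E\big(\|\mathbf g_s\|^2+\|\mu\|^2+\|S\|_F^2\big).\tag{A.3}
$$

*Strong levels.* We have $E\|\mathbf g_s\|^2=4n\sum_{\rm strong}\theta_j^2e_j^2$ and $3\theta_je_j\le(3\delta e_j-a_j)_+$. A strong level below $\bar j$ has $\rho_j\ge1/2$. The levels $j\ge\bar j$ contribute at most $Cn\delta^2\tau_n^2$. Therefore

$$
E\|\mathbf g_s\|^2\le C\{I_n(3\delta)+n\delta^2\tau_n^2\}.
$$

*Weak levels.* Given the design, let $\Gamma$ be the cross-covariance between $\mathbf g_w$ and the values of the weak part of $m_1^0$. With $\varphi_{jk}$ denoting the wavelets,

$$
\Gamma_{ii'}=4\sum_{\rm weak}\theta_je_j^22^{-j}\sum_k\varphi_{jk}(Z_i)\varphi_{jk}(Z_{i'}).
$$

Only the first coordinate of $W'$ is informative about $\mathbf g_w$, and its noise variance exceeds one. The normal regression formula thus gives $E(\|\mu\|^2\mid\text{design})\le\|\Gamma\|_F^2$. Also $0\preceq S\preceq\operatorname{cov}(\mathbf g_w\mid\text{design})\preceq\delta\Gamma$, so $\|S\|_F\le\|\Gamma\|_F$.

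Put $Q=\sum_{\rm weak}\theta_j^2e_j^42^{-j}$. Orthonormality gives $E\Gamma_{ii'}^2=16Q$ for $i\ne i'$. Condition (c) and the Cauchy–Schwarz inequality give

$$
\Gamma_{ii}^2\le C\Big(\sum_{\rm weak}\theta_je_j^2\Big)^2\le C\bar JQ.
$$

Hence $E\|\Gamma\|_F^2\le Cn^2Q$. On weak levels $ne_j^22^{-j}\le2\rho_j$, so $n^2Q\le CI_n(3\delta)$. Substitution in (A.3) finishes the proof. ∎

### A.1 Proof of Proposition 1

If $\beta$ and $b$ both satisfy (2) with baselines in $\mathcal N$, then $(\beta-b)^Tm\in\mathcal N$. The condition therefore forces $b=\beta$.

Conversely, suppose that $u^Tm\in\mathcal N$ for some $u\neq0$. For small $t$, take $b=\beta+tu$, the baseline $\nu-tu^Tm$, and the covariances of Lemma 1. The law of the data is unchanged. ∎

### A.2 Proof of Theorem 1

*Part (A).* Write $\delta=\delta_n$. Let $\Lambda$ be diagonal, with entry $w_j\in[0,1]$ on level $j$ and zero on the scaling coefficients. Put $D=\sum_{j<\bar j}w_je_j^2$.

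By (7), the levels $j\ge\bar j$ contribute $o(1)$ to $I_n(\delta)=1$. We also have $w_je_j^2\ge\rho_j(\delta e_j-a_j)_+^2/\delta^2$ and $\rho_j2^j\le ne_j^2$. Moreover, $w_j>0$ only if $a_j<\delta e_j$. These facts give, for large $n$,

$$
D\ge\frac1{2n\delta^2},\qquad\operatorname{tr}(\Lambda^2)\le\frac1{\delta^2},\qquad\boldsymbol\nu^T\Lambda\boldsymbol\nu\le\delta^2D.\tag{A.4}
$$

Let $T=(M^T\Lambda M)^{-1/2}$. Then $\|T\|\le D^{-1/2}\le\sqrt{2n}\,\delta$, and $\Lambda^{1/2}MT$ has orthonormal columns. Put $\bar A=M+\Delta_A$, $\bar B=M+\Delta_B$ and $\bar{\boldsymbol\nu}=\boldsymbol\nu+\Delta_\nu$. By (7), both $\Lambda^{1/2}\bar AT$ and $\Lambda^{1/2}\bar BT$ differ from $\Lambda^{1/2}MT$ by $o_p(1)$.

Expand $TA^T\Lambda BT$ using Lemma 2. The term without noise is $I+o_p(1)$. The two terms linear in the noise are $O_p(\|T\|n^{-1/2})=O_p(\delta)$. By (A.1) and (A.4), the bilinear term is $O_p\{\|T\|^2/(n\delta)\}=O_p(\delta)$. Thus

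$$
TA^T\Lambda BT=I+o_p(1).
$$

Next, (A.4) gives $n^{-1/2}\le\sqrt2\,\delta D^{1/2}$, and hence $\|\Lambda^{1/2}\bar{\boldsymbol\nu}\|=O_p(\delta D^{1/2})$. The four terms of $TA^T\Lambda(h-B\beta)$ satisfy

$$
T\bar A^T\Lambda\bar{\boldsymbol\nu}=O_p(\delta D^{1/2}),\qquad T\bar A^T\Lambda\xi_\zeta=O_p(n^{-1/2}),
$$

$$
T\xi_A^T\Lambda\bar{\boldsymbol\nu}=O_p(\delta^2D^{1/2}),\qquad T\xi_A^T\Lambda\xi_\zeta=O_p(n^{-1/2}).
$$

Their sum is $O_p(\delta D^{1/2})$. Therefore

$$
\hat\beta-\beta=T(TA^T\Lambda BT)^{-1}TA^T\Lambda(h-B\beta)=O_p(\delta).
$$

*Parts (B) and (C).* Apply Lemma 3 with $\delta=2c\delta_n$. By (5) and (7), the divergence is at most $Cc^2+o(1)$. For small $c$, Pinsker's inequality bounds the total variation distance by $0.1$.

Every test between $P_0$ and $P_\delta$ then has average error at least $0.45$. Removing the prior mass outside the class leaves at least $0.44$. An estimator with error below $c\delta_n$ would identify the correct hypothesis, which proves (B).

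For $d\ge2$ the two supports are $\{d\}$ and $\{1,d\}$, and both hypotheses have $\beta_{\min}\ge c\delta_n$. This proves the negative assertion in (C). The positive assertion follows from (A). ∎

### A.3 Proof of Corollary 1

For small $\delta$, put $J=\delta^{-1/(\alpha-\gamma)}$. The nonzero terms of $I_n(\delta)$ have $2^j\ge cJ$. They are bounded by $n\rho_j\delta^2e_j^2$, which decreases at least geometrically in $j$. The first level with $\delta e_j\ge2a_j$ has $2^j\asymp J$ and attains this bound up to a constant. Hence

$$
I_n(\delta)\asymp\min\{nJ^{-2\alpha},\ n^2J^{-2\alpha-2\gamma-1}\},
$$

uniformly on compact sets of $(\alpha,\gamma)$. For $1\le t\le t_n$, it follows that

$$
I_n\{r_n(t)\}\asymp t,\qquad r_n(t)=J_n(t)^{\gamma-\alpha},\tag{A.5}
$$

where

$$
J_n(t)=\min\big\{(n/t)^{1/(2\alpha)},\ (n^2/t)^{1/(2\alpha+2\gamma+1)}\big\}\le\sqrt n .
$$

By (5), $\delta_n\asymp r_n(1)$.

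It remains to check that $\sqrt n\,r_n(t)\tau_n\to0$ for $1\le t\le t_n$. This is immediate if $\gamma>1/2$. If $\gamma\le1/2$, then $\alpha-\gamma\ge1/2$ and the first term of $J_n(t)$ is the smaller. In that case $\sqrt n\,r_n(t)\tau_n=\sqrt t\,\{J_n(t)/\bar J\}^\gamma\to0$. ∎

### A.4 Proof of Theorem 2

*Part (A).* Write $t=t_n$. Let $J=2^{j^*}$ be the smallest power of two that is at least $C_0^2J_n(t)$. We first show that $\beta\in\mathcal C_j$ for all $j^*\le j<\bar j$, with probability tending to one. By Lemma 2,

$$
A_j^T(h_j-B_j\beta)=A_j^T\xi_{\zeta,j}+A_j^T\Delta_{\nu,j}+A_j^T\nu_j .
$$

Given the design and the first half, each coordinate of the first term is sub-Gaussian with variance proxy $Cs_j^2$. The probability that its norm exceeds $K\sqrt t\,s_j/2$ for some $j$ is at most $2d\bar j\exp(-cK^2t)$. This tends to zero for large $K$.

The second term is $o_p(s_j)$ uniformly in $j$, because $\|A_j\|\le\sqrt n\,s_j$.

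For the third term there are two cases. If $J_n(t)=(n/t)^{1/(2\alpha)}$, then

$$
\|A_j^T\nu_j\|\le\sqrt n\,s_ja_j\le\sqrt t\,s_j\qquad(j\ge j^*).
$$

Otherwise $J_n(t)^{\alpha+\gamma+1/2}=n/\sqrt t$. We then use $s_j\ge2^{j/2}/n$ and split $A_j$ as in Lemma 2. For $j\ge j^*$,

$$
\|M_j^T\nu_j\|\le C_0^22^{-j(\alpha+\gamma)}\le\sqrt t\,s_j .
$$

Uniformly in these $j$,

$$
\|\Delta_{A,j}^T\nu_j\|=O_p\{(J/\bar J)^\gamma\}\sqrt t\,s_j=o_p(\sqrt t\,s_j).
$$

Chebyshev's inequality bounds the probability that $\|\xi_{A,j}^T\nu_j\|>2^{j/2}/n$ for some $j\ge j^*$ by

$$
Cn\sum_{j\ge j^*}2^{-j(2\alpha+1)}\le CnJ^{-2\alpha-1}\to0 .
$$

The claim follows in both cases.

On the event just described, both $\beta$ and $\tilde\beta$ belong to $\mathcal C_{j^*}$. Thus

$$
\|A_{j^*}^TB_{j^*}(\tilde\beta-\beta)\|\le2K\sqrt t\,s_{j^*}.
$$

The definition of $J_n(t)$ gives $\sqrt t\,\psi_n(J)\le CJ^{\gamma-\alpha}\le Cr_n(t)$. Now (A.2) yields $\|\tilde\beta-\beta\|=O_p\{r_n(t)\}$. All the bounds are uniform on compact sets of $(\alpha,\gamma)$.

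*Part (B).* The rate $r_n(t_n)$ is continuous in $\alpha$. Its values at $\alpha_1$ and $\alpha_2$ differ by a factor that is at least a positive power of $n$. We can therefore choose $k_n\asymp\log n$ values of $\alpha$ at which the rate is successively halved.

For the $k$th value, apply Lemma 3 with $\delta^{(k)}=4c\,r_n(t_n)$. The law $P_0$ is the same for every $k$. By (5), (A.5) and the last paragraph of Section A.3, for small $c$ and large $n$,

$$
\operatorname{KL}(P_{\delta^{(k)}}\|P_0)\le Cc^2t_n+o(1)\le0.1\log k_n .
$$

By Fano's inequality (Tsybakov, 2009, Chapter 2), every rule for guessing $k$ has average error at least $1-(0.1\log k_n+\log2)/\log k_n$, which tends to $0.9$.

The balls of radius $\delta^{(k)}/4$ around $u_d+\delta^{(k)}u_1$ are disjoint. An estimator that falls in the correct ball therefore reveals $k$. Removing the prior mass $0.01$ outside the classes completes the proof. ∎

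### A.5 Proof of Theorem 3

*Part (A).* We condition on the design and the first half. The assertions of Lemma 2 about $\hat G$, $\Delta_\nu$ and $\xi_\zeta$ do not involve $m$.

By Condition (d), $A_j$ has rank $d$ almost surely. Empirical likelihood is invariant under nonsingular linear maps of the $g_i$, so we may assume that $A_j^TA_j=I$. The vector $\omega_i$ is $A_j^T$ times the level-$j$ block of $\hat G^{-1}\phi(Z_i)/N$. Consequently

$$
\frac cnI\preceq\sum_i\omega_i\omega_i^T\preceq\frac CnI,\qquad\max_i\|\omega_i\|^2\le\frac{C\bar J}{n^2}=o(n^{-1}).\tag{A.6}
$$

Least squares reproduces $V_j$, whose level-$j$ coefficients vanish. The $\omega_i$ therefore annihilate $V_j$, and $\sum_ig_i(b)=A_j^T(h_j-B_jb)$. In particular,

$$
\sum_ig_i(\beta)=\sum_i\omega_i\zeta_i+A_j^T(\nu_j+\Delta_{\nu,j})=\sum_i\omega_i\zeta_i+o_p(n^{-1/2}).
$$

Put $\Omega=\sum_i\omega_i\omega_i^T\operatorname{var}(\zeta_i|Z_i)$, whose eigenvalues are of order $1/n$. By (A.6) and Condition (b), $\sum_i\|\omega_i\|^4E(\zeta_i^4|Z_i)=o(n^{-2})$. The Lyapunov central limit theorem and Markov's inequality then give

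$$
\Omega^{-1/2}\sum_i\omega_i\zeta_i\xrightarrow{D}N(0,I),\qquad\sum_i\omega_i\omega_i^T\zeta_i^2=\Omega+o_p(n^{-1}),\qquad\max_i\|\omega_i\zeta_i\|=o_p(n^{-1/2}).
$$

Write $g_i(\beta)=\omega_i(\zeta_i-f_i)$, where $f_i$ is the error at $Z_i$ of the least squares estimate of $\nu$ on $V_j$ based on $Y-W^T\beta$. The noise part of $f_i$ has conditional variance at most $C2^j/n\to0$.

The approximation error of $\nu$ in $V_j$ has $L_2$ norm $O(2^{-j})$, and supremum norm at most $C\sum_{k\ge j}2^{k/2}a_k=O(2^{-j/2})$. By Condition (c) and the argument of Lemma 2, its least squares fit has supremum norm $O_p(2^{j/2}2^{-j})$. Hence $\max_iE(f_i^2\mid\text{design})=o_p(1)$, and $\sum_i\|\omega_i\|^2f_i^2=o_p(n^{-1})$.

The vectors $x_i=\Omega^{-1/2}g_i(\beta)$ therefore satisfy

$$
\sum_ix_i\xrightarrow{D}N(0,I),\qquad\sum_ix_ix_i^T\xrightarrow{P}I,\qquad\max_i\|x_i\|\xrightarrow{P}0 .
$$

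Zero is interior to their convex hull with probability tending to one. Otherwise some unit vector $u$ would have $u^Tx_i\ge0$ for all $i$, and then

$$
\sum_i(u^Tx_i)^2\le\max_i\|x_i\|\,\Big\|\sum_ix_i\Big\|=o_p(1),
$$

contradicting the second limit. These four properties imply $-2\log\mathcal R_n(\beta)\xrightarrow{D}\chi^2_d$ (Hjort, McKeague and Van Keilegom, 2009, Theorem 2.1).

*Part (B).* Return to the original normalization of $A_j$, and put $J=2^j$. The upper bounds just proved now hold with $n^{-1/2}$ replaced by $s_j$. Because $\gamma>1/2$, the argument for $f_i$ also applies to $\hat m-m$.

Write $\varrho=\|b-\beta\|$. Uniformly in $b$,

$$
\sum_i\|g_i(b)\|^2=O_p(s_j^2)(1+\varrho)^2,\qquad\max_i\|g_i(b)\|=o_p(s_j)(1+\varrho).
$$

For any vector $v$ with $1+v^Tg_i(b)>0$ for all $i$, the arithmetic–geometric mean inequality gives

$$
-\log\mathcal R_n(b)\ge\sum_i\log\{1+v^Tg_i(b)\}.
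$$

Choose $v$ of length $1/\{s_j(1+\varrho)\}$ in the direction of $\sum_ig_i(b)$. Using $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we find that every $b$ in the region satisfies

$$
\Big\|\sum_ig_i(b)\Big\|\le O_p(s_j)(1+\varrho).
$$

The conditions $\psi_n(J)\to0$ and $\gamma>1/2$ imply $J/\bar J\to0$, so (A.2) applies. With probability tending to one,

$$
\Big\|\sum_ig_i(b)\Big\|\ge cJ^{-2\gamma}\varrho-O_p(s_j).
$$

Combining the last two displays gives $\varrho\le O_p\{\psi_n(J)\}(1+\varrho)$ uniformly over the region. Since $\psi_n(J)\to0$, the assertion follows. ∎

## References

Angrist, J. D. and Krueger, A. B. (1995), "Split-Sample Instrumental Variables Estimates of the Return to Schooling," *Journal of Business and Economic Statistics*, 13, 225–235.

Ben-Moshe, D., D'Haultfœuille, X. and Lewbel, A. (2017), "Identification of Additive and Polynomial Models of Mismeasured Regressors without Instruments," *Journal of Econometrics*, 200, 207–222.

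Card, D., Lee, D. S., Pei, Z. and Weber, A. (2015), "Inference on Causal Effects in a Generalized Regression Kink Design," *Econometrica*, 83, 2453–2483.

Chao, J. C. and Swanson, N. R. (2005), "Consistent Estimation with a Large Number of Weak Instruments," *Econometrica*, 73, 1673–1692.

Cohen, A., Daubechies, I. and Vial, P. (1993), "Wavelets on the Interval and Fast Wavelet Transforms," *Applied and Computational Harmonic Analysis*, 1, 54–81.

Datta, A. and Stein, M. L. (2025), "Consistent Infill Estimability of the Regression Slope between Gaussian Random Fields under Spatial Confounding," arXiv preprint.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Fan, J. and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

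Giné, E. and Nickl, R. (2010), "Confidence Bands in Density Estimation," *The Annals of Statistics*, 38, 1122–1170.

Goldenshluger, A. and Nemirovski, A. (1997), "On Spatially Adaptive Estimation of Nonparametric Regression," *Mathematical Methods of Statistics*, 6, 135–170.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023), "Spectral Adjustment for Spatial Confounding," *Biometrika*, 110, 699–719.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009), "Extending the Scope of Empirical Likelihood," *The Annals of Statistics*, 37, 1079–1111.

Lepski, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454–466.

Lewbel, A. (2012), "Using Heteroscedasticity to Identify and Estimate Mismeasured and Endogenous Regressor Models," *Journal of Business and Economic Statistics*, 30, 67–80.

Liang, H., Härdle, W. and Carroll, R. J. (1999), "Estimation in a Semiparametric Partially Linear Errors-in-Variables Model," *The Annals of Statistics*, 27, 1519–1535.

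Liang, H. and Li, R. (n.d.), "Variable Selection and Empirical Likelihood based Inference for Measurement Error Data," manuscript.

Mikusheva, A. and Sun, L. (2022), "Inference with Many Weak Instruments," *The Review of Economic Studies*, 89, 2663–2686.

Paciorek, C. J. (2010), "The Importance of Scale for Spatial-Confounding Bias and Precision of Spatial Regression Estimators," *Statistical Science*, 25, 107–125.

Reiersøl, O. (1950), "Identifiability of a Linear Relation between Variables Which Are Subject to Error," *Econometrica*, 18, 375–389.

Schennach, S. M. and Hu, Y. (2013), "Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models without Side Information," *Journal of the American Statistical Association*, 108, 177–186.

Spokoiny, V. G. (1996), "Adaptive Hypothesis Testing Using Wavelets," *The Annals of Statistics*, 24, 2477–2498.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

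Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.
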